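\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\title{Exact eigenvalue bounds for weighted linear least squares\\
       preconditioned by an approximate model matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tilA}{\tilde{A}}
\newcommand{\tilL}{\tilde{L}}
\newcommand{\tilM}{\tilde{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\maketitle

\begin{abstract}
Weighted linear least-squares problems are considered whose preconditioner is
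built from a full-rank approximation of the model matrix. For every
positive-definite weighting matrix, the largest possible value of each
eigenvalue of the preconditioned matrix is found in closed form, given a bound
on the norm of the relative approximation error. The same is done for the
product of any number of leading eigenvalues, given all singular values of the
error. The matching minima are obtained when the error has norm below one. The
worst case is taken over unstructured errors and, for rectangular problems, over
the range of the approximation. These results replace the enclosure of Gratton,
G\"urol, Simon and Toint by optimal ones and give the exact worst-case condition
number. Consequences for weakly-constrained 4D-Var data assimilation are also
derived.
\end{abstract}

\section{Introduction}

Large weighted linear least-squares problems
\begin{equation}\label{wls}
\min_{x\in\R^n}\tfrac12\|Ax-b\|_{W^{-1}}^2,
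\end{equation}
where $A\in\R^{m\times n}$, $m\ge n$, and $W\in\R^{m\times m}$ is symmetric
positive-definite, are commonly solved by applying a Krylov method to the normal
equations $A^TW^{-1}Ax=A^TW^{-1}b$ (see \cite{Bjor96,Saad03}). If a full-rank
approximation $\tilA$ of $A$ is cheaper to work with, a natural preconditioner is
$P=\tilA^TW^{-1}\tilA$. This choice is made, for instance, in time-parallel
methods for weakly-constrained 4D-Var \cite{Trem06,GGST17}. Convergence then
depends on the eigenvalues of
\begin{equation}\label{Ap}
A_p=(\tilA^TW^{-1}\tilA)^{-1}(A^TW^{-1}A).
\end{equation}

That a good approximation of $A$ can produce a poor $P$ was shown by Braess and
Peisker \cite{BraePeis86} in the symmetric unweighted case. Gratton, G\"urol,
Simon and Toint \cite[Theorem~2.1]{GGST17} brought the weights into the analysis.
For square nonsingular matrices, with $E=A\tilA^{-1}-I$, $\eps=\|E\|_2$ and
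$\kappa=\|W\|_2\|W^{-1}\|_2$, they proved that every eigenvalue of $A_p$
satisfies
\begin{equation}\label{old}
|\lambda-1|\le(1+\kappa)\eps+\kappa\eps^2 .
\end{equation}
The unweighted case was revisited by Wathen \cite{Wath22}. Lazzarino, Nakatsukasa
and Zerbinati \cite{LazzNakaZerb25} describe good preconditioners through the
singular values of $A\tilA^{-1}$ in the weighted inner product, that is, through
those of $W^{-1/2}(I+E)W^{1/2}$, whose squares are the eigenvalues of $A_p$. For
$\eps<1$, the triangle inequality applied to this matrix and to its inverse gives
\begin{equation}\label{triangle}
\Big(1+\frac{\sqrt\kappa\,\eps}{1-\eps}\Big)^{-2}\le\lambda\le(1+\sqrt\kappa\,\eps)^2,
\end{equation}
while the factorization of the Rayleigh quotient used by Tabeart and Pearson
\cite[proof of Theorem~1]{TabePear21} gives
\begin{equation}\label{factored}
(1-\eps)^2/\kappa\le\lambda\le\kappa(1+\eps)^2 .
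\end{equation}
These estimates use only the extreme eigenvalues of $W$ and the norm of $E$, they
treat all eigenvalues of $A_p$ alike, and they are not attained in general.

The purpose of this paper is to solve the underlying extremal problems. We first
determine, for every $W$ and every $j$, the maximum of the $j$-th largest
eigenvalue of $A_p$ subject to $\|E\|_2\le\eps$. It depends on $W$ only through
the best condition number that remains after $j-1$ eigenvalues of $W$ are
discarded. We then determine the maximum of the product of the $j$ largest
eigenvalues when all singular values of $E$ are prescribed. The corresponding
minima are found for errors of norm below one. No structure is imposed on $E$.
Rectangular matrices are allowed, the range of $\tilA$ being then part of the
worst case.

Our arguments draw on classical ideas. The case $j=1$ concerns only two vectors
and is close in spirit to the Kantorovich and generalized Wielandt inequalities
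\cite{LinSinn12}. The first theorem combines two quadratic forms with a scalar
multiplier, as in the S-lemma \cite{PoliTerl07}, and counts dimensions as in
Weyl's inequalities \cite{HornJohn91}. The second follows the strategy of
Bloomfield and Watson \cite{BlooWats75} and Knott \cite{Knot75}, who bounded the
inefficiency of least squares by studying the stationary points of a ratio of
determinants. The pairing of the $i$-th largest and $i$-th smallest eigenvalues
of $W$ also comes from their work (see Ando \cite{Ando01} for majorization
versions). To our knowledge, neither theorem has appeared before.

The main results are proved in Section~\ref{main-s} and illustrated in
Section~\ref{example-s}. Section~\ref{da-s} applies them to data assimilation,
and Section~\ref{concl-s} concludes.

\section{The spectrum of preconditioned weighted least squares}\label{main-s}

Throughout, $\tilA\in\R^{m\times n}$ has rank $n$ and range $\calR$, and
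$A\in\R^{m\times n}$ is arbitrary. The approximation error is
\[
E=(A-\tilA)\tilA^{\dagger}\in\R^{m\times m},\qquad\mbox{so that}\qquad A=(I+E)\tilA .
\]
When $m=n$, this is the error used in \eqref{old}. We denote by
$\eps_1\ge\dots\ge\eps_m$ the singular values of $E$ (the last $m-n$ vanish), by
$w_1\ge\dots\ge w_m$ the eigenvalues of $W$, and by
$\lambda_1\ge\dots\ge\lambda_n\ge0$ those of $A_p$. The $\lambda_i$ are the
Courant--Fischer values of the quotient
\begin{equation}\label{quot}
\|(I+E)x\|_{W^{-1}}^2\big/\|x\|_{W^{-1}}^2,\qquad x\in\calR\setminus\{0\}.
\end{equation}
An orthogonal change of basis in $\R^m$ alters none of these numbers, and we
assume in the proofs that $W=\diag(w_1,\dots,w_m)$.

For $\kappa\ge1$ and $\eps\ge0$, define
\begin{equation}\label{sdef}
s_\pm(\kappa,\eps)=\sqrt{1+\eps^2\sinh^2\theta}\pm\eps\cosh\theta,
\qquad\theta=\tfrac12\log\kappa .
\end{equation}
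Thus $\sinh\theta=(\kappa-1)/(2\sqrt\kappa)$, $\cosh\theta=(\kappa+1)/(2\sqrt\kappa)$
and $s_\pm(1,\eps)=1\pm\eps$. One checks directly that
\begin{equation}\label{sprop}
s_+s_-=1-\eps^2,\qquad
s_\pm^2+\eps^2-1=\pm2\eps s_\pm\cosh\theta,\qquad
\eps\sqrt\kappa<s_+\le1+\eps\sqrt\kappa .
\end{equation}
The function $s_+$ is nondecreasing in both arguments. For $\eps<1$, $s_-$ is
positive and nonincreasing in both. The numbers $s_\pm^2$ are the eigenvalues of
$A_p$ when $m=n=2$ and
\begin{equation}\label{flip}
W=\begin{pmatrix}\kappa&0\\0&1\end{pmatrix},\qquad
E=\eps\begin{pmatrix}0&1\\1&0\end{pmatrix},
\end{equation}
since $A_p$ then has trace $2+\eps^2(\kappa+\kappa^{-1})$ and determinant
$(1-\eps^2)^2$. Finally, let
\begin{equation}\label{chi}
\chi_j=\chi_j(W)=\min_{1\le a\le j}\frac{w_a}{w_{a+m-j}}\qquad(1\le j\le m).
\end{equation}
This is the smallest ratio of extreme values that can be left by deleting $j-1$
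eigenvalues of $W$. In particular, $\chi_1$ is the condition number $\kappa(W)$,
and $\chi_m=1$.

We start with the individual eigenvalues.

\begin{theorem}\label{thm:ind}
Let $1\le j\le n$ and $\|E\|_2\le\eps$. Then
\begin{equation}\label{ind}
\lambda_j\le s_+(\chi_j,\eps)^2
\qquad\mbox{and, if $\eps<1$,}\qquad
\lambda_{n+1-j}\ge s_-(\chi_j,\eps)^2 .
\end{equation}
For all $W$, $n$, $j$ and $\eps$ (with $\eps<1$ for the lower bound), each bound
is attained by some pair $(A,\tilA)$ with $\|E\|_2=\eps$. If $m=n$, the matrix
$\tilA$ may be prescribed.
\end{theorem}

\begin{proof}
We may assume $\eps>0$. The two bounds are treated together, the upper sign
referring to the first.

\emph{A change of variables.} Let $\kappa>1$ and $s=s_\pm(\kappa,\eps)>0$. For
scalars $x$ and $y$, put
\[
h=(y-x)^2-\eps^2x^2,\qquad g=\pm(y^2-s^2x^2).
\]
By \eqref{sprop}, the quadratic form
$\tau h-g=(\tau\mp1)y^2-2\tau xy+(\tau(1-\eps^2)\pm s^2)x^2$ has determinant
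\[
-\eps^2\tau^2\pm\tau(s^2+\eps^2-1)-s^2=-\eps^2\tau^2+2\eps s\tau\cosh\theta-s^2 .
\]
This vanishes at $\tau_1=s/(\eps\sqrt\kappa)$ and at $\tau_2=\kappa\tau_1$.
Moreover $\tau_i\mp1>0$, by the last part of \eqref{sprop} in the case of the
upper sign. Hence $\tau_1h-g=u^2$ and $\tau_2h-g=v^2$, where
\[
u=\sqrt{\tau_1\mp1}\,\Big(y-\frac{\tau_1}{\tau_1\mp1}x\Big),\qquad
v=\sqrt{\tau_2\mp1}\,\Big(y-\frac{\tau_2}{\tau_2\mp1}x\Big).
\]
Since $\tau_1\ne\tau_2$, the map $(x,y)\mapsto(u,v)$ is invertible, and we have
$v^2-u^2=(\tau_2-\tau_1)h$ and $v^2-\kappa u^2=(\kappa-1)g$. We now apply this
map componentwise to vectors $x,y\in\R^m$. Summing with weights $1$ and $1/w_i$,
respectively, gives
\begin{align}
\|v\|_2^2-\|u\|_2^2&=(\tau_2-\tau_1)\big(\|y-x\|_2^2-\eps^2\|x\|_2^2\big),\label{id1}\\
\|v\|_{W^{-1}}^2-\kappa\|u\|_{W^{-1}}^2
&=\pm(\kappa-1)\big(\|y\|_{W^{-1}}^2-s^2\|x\|_{W^{-1}}^2\big).\label{id2}
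\end{align}

\emph{The bounds.} Take any $\kappa>\chi_j$, and write $\chi_j=w_a/w_b$ with
$b=a+m-j$. For $x\in\calR$, let $y=(I+E)x$. Then $u$ and $v$ depend linearly on
$x$, and $\|v\|_2\le\|u\|_2$ by \eqref{id1}. The $j-1$ conditions
\[
u_i=0\quad(i<a),\qquad v_i=0\quad(i>b)
\]
define a subspace of $\calR$ of dimension at least $n+1-j$, on which
\[
\|v\|_{W^{-1}}^2\le\frac{\|v\|_2^2}{w_b}\le\frac{\|u\|_2^2}{w_b}
\le\frac{w_a}{w_b}\|u\|_{W^{-1}}^2\le\kappa\|u\|_{W^{-1}}^2 .
\]
By \eqref{id2}, the quotient \eqref{quot} is at most $s^2$ (upper sign) or at
least $s^2$ (lower sign) on this subspace. The Courant--Fischer theorem gives
$\lambda_j\le s^2$ or $\lambda_{n+1-j}\ge s^2$, respectively. Letting $\kappa$
decrease to $\chi_j$ proves \eqref{ind}.

\emph{Attainment.} If $\chi_j=1$, take $A=(1\pm\eps)\tilA$. Otherwise set
$\kappa=\chi_j$ and consider the pairs
\[
u=(\xi_1,\dots,\xi_j,0,\dots,0)^T,\qquad v=(0,\dots,0,\xi_1,\dots,\xi_j)^T
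\qquad(\xi\in\R^j).
\]
They satisfy $\|u\|_2=\|v\|_2$ and, by \eqref{chi},
\begin{equation}\label{shift}
\|v\|_{W^{-1}}^2=\sum_{a=1}^j\frac{\xi_a^2}{w_{a+m-j}}
\ge\kappa\sum_{a=1}^j\frac{\xi_a^2}{w_a}=\kappa\|u\|_{W^{-1}}^2 .
\end{equation}
The corresponding pairs $(x,y)$ form a space of dimension $j$ on which
$\|y-x\|_2=\eps\|x\|_2$, by \eqref{id1}. In particular $x=0$ implies $y=0$. Thus
$x$ ranges over a $j$-dimensional subspace $\mathcal X$, and
$x\mapsto(y-x)/\eps$ is a linear isometry on $\mathcal X$. Extend it to an
orthogonal matrix $O$, choose any $\tilA$ whose range contains $\mathcal X$, and
put $A=(I+\eps O)\tilA$. Then $E=\eps O\tilA\tilA^\dagger$ has norm $\eps$. By
\eqref{id2} and \eqref{shift}, the quotient \eqref{quot} is at least $s^2$ (upper
sign) or at most $s^2$ (lower sign) on $\mathcal X$. Hence $\lambda_j\ge s^2$ or
$\lambda_{n+1-j}\le s^2$, and equality holds in \eqref{ind}.
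\end{proof}

When $m=n$ and $\eps<1$, it follows by continuity that the values taken by
$\lambda_j$, as $E$ ranges over the ball $\|E\|_2\le\eps$, fill exactly the
interval
\begin{equation}\label{range}
\big[\,s_-(\chi_{n+1-j},\eps)^2,\;s_+(\chi_j,\eps)^2\,\big].
\end{equation}
No bound on $\lambda_j$ in terms of $W$ and $\eps$ alone can therefore be better.
The condition $\eps<1$ is necessary for a positive lower bound, because $A=0$
gives $\|E\|_2=1$.

The extremal errors in Theorem~\ref{thm:ind} depend on $j$, and in general the
eigenvalues cannot all be at their worst simultaneously. We measure this through
their products, now using all singular values of $E$. Fix $j\le n$ and set
\[
p=\min(j,m-j),\qquad\eta_i=\frac{w_i}{w_{m+1-i}}\quad(1\le i\le m/2),\qquad S=W^{-1}.
\]
For $X\in\R^{m\times j}$ of rank $j$ and $F\in\R^{m\times m}$, let
\[
f(X,F)=\frac{\det(Y^TSY)}{\det(X^TSX)},\qquad\mbox{where}\quad Y=(I+F)X .
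\]
This number depends on $X$ only through its range. By Cauchy's interlacing
theorem,
\begin{equation}\label{varprod}
\prod_{i=1}^j\lambda_i=\max_{{\rm range}(X)\subset\calR}f(X,E),\qquad
\prod_{i=1}^j\lambda_{n+1-i}=\min_{{\rm range}(X)\subset\calR}f(X,E).
\end{equation}
Let $\calE$ be the set of $m\times m$ matrices with the same singular values as
$E$. The next lemma describes the extrema of $f$.

\begin{lemma}\label{lem:stat}
Suppose that $(X,F)$ maximizes or minimizes $f$ over all $X$ of rank $j$ and all
$F\in\calE$, and that $f(X,F)>0$. Then there are numbers $\sigma_i>0$,
$\delta_i\in[0,\eps_i]$ and $\theta_i\ge0$ $(1\le i\le j)$ such that
$f(X,F)=\prod_{i=1}^j\sigma_i^2$,
\begin{equation}\label{scalar}
|\sigma_i^2+\delta_i^2-1|=2\delta_i\sigma_i\cosh\theta_i\qquad(1\le i\le j),
\end{equation}
and, for every $\mathcal I\subset\{1,\dots,j\}$,
\begin{equation}\label{major}
\sum_{i\in\mathcal I}\theta_i\le\frac12\sum_{i=1}^{\min(|\mathcal I|,p)}\log\eta_i .
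\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: stationarity.} Put $S_X=X^TSX$, $S_Y=Y^TSY$ and $G=XS_Y^{-1}Y^TS$.
Then
\[
\tfrac12\,d\log f=\tr(G\,dF)+\tr\big([S_Y^{-1}Y^TS(I+F)-S_X^{-1}X^TS]\,dX\big).
\]
The variation $dX$ is arbitrary, and $dF=\Theta F$ and $dF=F\Theta$ are tangent
to $\calE$ for every skew-symmetric $\Theta$. Therefore
\begin{equation}\label{stat}
S_Y^{-1}Y^TS(I+F)=S_X^{-1}X^TS,\qquad\mbox{and $FG$ and $GF$ are symmetric.}
\end{equation}
The matrix $G$ has the same range as $X$ and does not depend on the basis chosen
for this range. We may thus choose $X$ so that $G=X\Gamma Z^T$ is a thin singular
value decomposition, with $X^TX=Z^TZ=I$ and $\Gamma$ positive diagonal.

We next diagonalize $F$ along with $G$, as in Eckart and Young \cite{EckaYoun39}.
Let $K=Z^TFX$. The symmetry of $FG=FX\Gamma Z^T$ shows that the range of $FX$
lies in that of $Z$, so that $FX=ZK$. Likewise, the symmetry of $GF$ gives
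$F^TZ=XK^T$. It follows that $K\Gamma$ and $\Gamma K$ are symmetric, whence
$\Gamma^2K=\Gamma K^T\Gamma=K\Gamma^2$. Thus $K$ commutes with $\Gamma$ and is
symmetric. After multiplying $X$ and $Z$ on the right by the same orthogonal
matrix, we may assume that $\Gamma=\diag(\gamma_i)$ and $K=\diag(k_i)$, with
$|k_1|\ge\dots\ge|k_j|$. Since $F^TFX=XK^2$, the numbers $\delta_i=|k_i|$ satisfy
$\delta_i\le\eps_i$.

\emph{Step 2: two equal Gram matrices.} We now have $Y=X+ZK$. The two expressions
for $G$, together with \eqref{stat}, give
\begin{equation}\label{two}
S_Y^{-1}Y^TS=\Gamma Z^T,\qquad S_X^{-1}X^TS=\Gamma(Z+XK)^T .
\end{equation}
Multiplying the first identity by $Y$ yields $\Gamma(Z^TX+K)=I$. Hence
$C=Z^TX=\diag(c_i)$ is diagonal, and
\begin{equation}\label{pos}
|c_i|\le1,\qquad c_i+k_i=1/\gamma_i>0 .
\end{equation}
Computing $X^TSY$ from each identity in \eqref{two}, we find that
\begin{equation}\label{cross}
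X^TSY=C\Gamma S_Y=S_X\Gamma(C+CK^2+2K).
\end{equation}
If $c_i=0$, the $(i,i)$ entry of \eqref{cross} gives $k_i=0$, which contradicts
\eqref{pos}. So $c_i\ne0$, and the same entry shows that
$1+k_i^2+2k_i/c_i=(S_Y)_{ii}/(S_X)_{ii}>0$. Define $t_i$ by
\begin{equation}\label{tdef}
t_i^2=1+k_i^2+2k_i/c_i,\qquad t_ic_i>0,
\end{equation}
and put $T=\diag(t_i)$, $\hat Y=YT^{-1}$, $\hat S=\hat Y^TS\hat Y$ and
$\Omega=\Gamma CT$. The matrix $\Omega$ is positive diagonal, and \eqref{cross}
becomes
\[
X^TS\hat Y=\Omega\hat S=S_X\Omega .
\]
Transposing gives $\hat S\Omega=\Omega S_X$, so that
$\Omega^2S_X=\Omega\hat S\Omega=S_X\Omega^2$. Thus $\Omega$ commutes with $S_X$,
and we conclude that
\begin{equation}\label{gram}
\hat Y^TS\hat Y=X^TSX,\qquad X^TS\hat Y=\hat Y^TSX .
\end{equation}
In particular, $f(X,F)=\prod_i\sigma_i^2$ with $\sigma_i=|t_i|$.

\emph{Step 3: an isometry.} Let $x_i$, $z_i$ and $\hat y_i=(x_i+k_iz_i)/t_i$ be
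the columns of $X$, $Z$ and $\hat Y$. Because $C$ is diagonal, the spaces
$\calV_i={\rm span}(x_i,\hat y_i)$ are mutually orthogonal for the Euclidean
inner product. If $\calV_i$ is a line, then $k_i=0$ or $|c_i|=1$. In both cases
\eqref{pos} and \eqref{tdef} give $t_i=1+c_ik_i$ and $\hat y_i=x_i$. Hence there
is a linear map $\Phi$ on $\calV=\bigoplus_i\calV_i$ that exchanges $x_i$ and
$\hat y_i$ for every $i$. By \eqref{gram},
\begin{equation}\label{iso}
\|\Phi\xi\|_S=\|\xi\|_S\qquad\mbox{for all }\xi\in\calV .
\end{equation}

When $\calV_i$ is a line, set $\theta_i=0$. Then \eqref{scalar} holds, since
$t_i^2+k_i^2-1=2c_ik_it_i$. When $\calV_i$ is a plane, we drop the index $i$ and
choose an orthonormal basis of this plane in which $x=(1,0)^T$ and
$\hat y=(a,b)^T$. Here $a=(1+ck)/t$ and $b^2=k^2(1-c^2)/t^2>0$. In this basis
$\Phi$ has the matrix
\[
\begin{pmatrix}a&(1-a^2)/b\\b&-a\end{pmatrix}.
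\]
Its determinant is $-1$, so its singular values are $e^{\pm\theta}$ for some
$\theta\ge0$, which defines $\theta_i$. The squared Frobenius norm of this matrix
is $2+4\sinh^2\theta$. By \eqref{tdef}, $a^2+b^2-1=-2k(1-c^2)/(ct^2)$, and
therefore
\[
4\sinh^2\theta=\frac{(a^2+b^2-1)^2}{b^2}=\frac{4(1-c^2)}{c^2t^2}.
\]
It follows that $t^2\cosh^2\theta=t^2+c^{-2}-1=(k+1/c)^2$. As
$t^2+k^2-1=2k(k+1/c)$, we obtain \eqref{scalar}.

\emph{Step 4: the bound \eqref{major}.} Since $\eta_i\ge1$ and $\theta_i=0$ for
lines, it is enough to consider a set $\mathcal I$ of $r$ indices for which the
$\calV_i$ are planes. Then $r\le j$ and $j+r\le\dim\calV\le m$, so that $r\le p$.
For $i\in\mathcal I$, choose unit vectors $u_i,v_i\in\calV_i$ with
$\Phi v_i=e^{\theta_i}u_i$. They form matrices $U$ and $V$ with orthonormal
columns. By \eqref{iso} and Cauchy's interlacing theorem,
\[
\exp\Big(2\sum_{i\in\mathcal I}\theta_i\Big)=\frac{\det(V^TSV)}{\det(U^TSU)}
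\le\prod_{i=1}^r\frac{w_i}{w_{m+1-i}},
\]
as required.
\end{proof}

We can now prove our second main result.

\begin{theorem}\label{thm:prod}
Let $1\le j\le n$ and $p=\min(j,m-j)$. Then
\begin{equation}\label{produp}
\prod_{i=1}^j\lambda_i\le\prod_{i=1}^ps_+(\eta_i,\eps_i)^2\prod_{i=p+1}^j(1+\eps_i)^2
\end{equation}
and, if $\eps_1<1$,
\begin{equation}\label{prodlo}
\prod_{i=1}^j\lambda_{n+1-i}\ge\prod_{i=1}^ps_-(\eta_i,\eps_i)^2\prod_{i=p+1}^j(1-\eps_i)^2 .
\end{equation}
For all $W$, $n$, $j$ and $\eps_1\ge\dots\ge\eps_n\ge0$ (with $\eps_1<1$ for the
lower bound), each bound is attained by some pair $(A,\tilA)$ whose error has
these $n$ leading singular values. If $m=n$, the matrix $\tilA$ may be
prescribed.
\end{theorem}

\begin{proof}
By \eqref{varprod}, it suffices to bound the maximum (upper sign) and the minimum
(lower sign) of $f$ over all $X$ of rank $j$ and all $F\in\calE$. Both exist by
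compactness. If the maximum is zero there is nothing to prove, and the minimum is
positive when $\eps_1<1$. Lemma~\ref{lem:stat} therefore applies. From
\eqref{scalar},
\[
\sigma_i^2-2\delta_i\sigma_i\cosh\theta_i+\delta_i^2-1\le0
\le\sigma_i^2+2\delta_i\sigma_i\cosh\theta_i+\delta_i^2-1,
\]
and hence
$s_-(e^{2\theta_i},\delta_i)\le\sigma_i\le s_+(e^{2\theta_i},\delta_i)$.

Let $\varphi(\theta,\delta)=\pm\log s_\pm(e^{2\theta},\delta)$. This function is
nondecreasing in $\delta$, so that
\begin{equation}\label{sumphi}
\pm\tfrac12\log f(X,F)\le\sum_{i=1}^j\varphi(\theta_i,\eps_i).
\end{equation}
For either sign,
\[
\varphi'(\theta,\delta):=\frac{\partial\varphi}{\partial\theta}(\theta,\delta)
=\frac{\delta\sinh\theta}{\sqrt{1+\delta^2\sinh^2\theta}},
\]
which is nonnegative and nondecreasing in both $\theta\ge0$ and $\delta\ge0$. If
$i<l$ and $\theta_i<\theta_l$, exchanging $\theta_i$ and $\theta_l$ changes the
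sum in \eqref{sumphi} by
\[
\int_{\theta_i}^{\theta_l}\big[\varphi'(\theta,\eps_i)-\varphi'(\theta,\eps_l)\big]\,d\theta\ge0 .
\]
We may thus assume that $\theta_1\ge\dots\ge\theta_j$ in \eqref{sumphi}. The
slopes $d_i=\varphi'(\theta_i,\eps_i)$ then satisfy
$d_1\ge\dots\ge d_j\ge d_{j+1}:=0$. Put $\theta_i^*=\frac12\log\eta_i$ for
$i\le p$ and $\theta_i^*=0$ for $p<i\le j$. Convexity in $\theta$, summation by
parts and \eqref{major} give
\[
\sum_{i=1}^j\big[\varphi(\theta_i,\eps_i)-\varphi(\theta_i^*,\eps_i)\big]
\le\sum_{i=1}^jd_i(\theta_i-\theta_i^*)
=\sum_{r=1}^j(d_r-d_{r+1})\sum_{i=1}^r(\theta_i-\theta_i^*)\le0 .
\]
This proves \eqref{produp} and \eqref{prodlo}.

It remains to construct extremal errors. For $i\le p$, the example \eqref{flip}
provides unit vectors $x_i$ and $z_i$ in the plane of the coordinates $i$ and
$m+1-i$ such that
\[
\|x_i+\eps_iz_i\|_{W^{-1}}^2=s_\pm(\eta_i,\eps_i)^2\,\|x_i\|_{W^{-1}}^2 .
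\]
For $p<i\le j$, let $x_i$ be the $i$-th coordinate vector and $z_i=\pm x_i$.
Since $j\le m-p$, different indices $i$ use disjoint sets of coordinates. Complete
the two families to orthonormal systems $x_1,\dots,x_n$ and $z_1,\dots,z_n$.
Choose any $\tilA$ with range ${\rm span}(x_1,\dots,x_n)$, and let
$E=\sum_{i=1}^n\eps_iz_ix_i^T$ and $A=(I+E)\tilA$. Then $E$ is indeed the error of
this pair. For $X=(x_1,\dots,x_j)$, both Gram matrices in $f(X,E)$ are diagonal,
and $f(X,E)$ equals the right-hand side of \eqref{produp} or \eqref{prodlo}.
Equality follows from \eqref{varprod}.
\end{proof}

For $W=I$, Theorem~\ref{thm:prod} reduces to a consequence of Weyl's
inequalities. If $E$ is multiplied by a factor tending to infinity, the leading
term of \eqref{produp} is, for $m=n$, Horn's bound \cite{HornJohn91} for the
product $W^{-1/2}EW^{1/2}$. If $E$ tends to zero, the first-order term involves
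the Kantorovich factors $(\eta_i+1)/(2\sqrt{\eta_i})$ found in
\cite{BlooWats75,Knot75,Ando01}. The theorem is exact for all errors between these
limits.

We now deduce the worst-case condition number $\lambda_1/\lambda_n$, which is the
quantity estimated in \cite[Corollary~2.3]{GGST17}.

\begin{corollary}\label{cor:cond}
Let $n\ge2$, $\eps<1$ and $\kappa=\kappa(W)$. Over all pairs $(A,\tilA)$ with
$\|E\|_2\le\eps$,
\[
\max\frac{\lambda_1}{\lambda_n}=\frac{s_+(\kappa,\eps)^4}{(1-\eps^2)^2}.
\]
This maximum is at most $M\ge1$ if and only if
\begin{equation}\label{tol}
\eps\le\frac{M^{1/4}-M^{-1/4}}{\sqrt{M^{1/2}+M^{-1/2}+\kappa+\kappa^{-1}}}.
\end{equation}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:ind} gives $\lambda_1/\lambda_n\le s_+^2/s_-^2$, and
$s_-=(1-\eps^2)/s_+$. For equality, let $\calR$ contain the first and last
coordinate vectors and take $A=(I+\eps J)\tilA$, where $J$ reverses the order of
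the coordinates. By \eqref{flip}, the quotient \eqref{quot} then takes both values
$s_\pm^2$. Finally, $s_+^2/s_-^2\le M$ is equivalent to
\[
M^{1/4}-M^{-1/4}\ge\frac{s_+-s_-}{\sqrt{s_+s_-}}
=\frac{\eps(\kappa^{1/2}+\kappa^{-1/2})}{\sqrt{1-\eps^2}},
\]
and solving for $\eps$ gives \eqref{tol}.
\end{proof}

For a fixed target $M>1$, the tolerance \eqref{tol} decreases like
$\kappa^{-1/2}$, whereas the one obtained from \eqref{old} decreases like
$\kappa^{-1}$. With $\kappa=10^4$ and $M=100$, they are approximately
$2.8\times10^{-2}$ and $9.8\times10^{-5}$.

The two theorems can also be combined with the classical treatment of outlying
eigenvalues in the conjugate gradient method \cite{AxelLind86}. The resulting
estimate is not claimed to be sharp.

\begin{corollary}\label{cor:cg}
Let $\eps_1<1$ and $0\le r<n/2$, and write $s_\pm=s_\pm(\chi_{r+1},\eps_1)$. In
exact arithmetic, $2r+\ell$ conjugate gradient iterations on the normal equations,
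preconditioned by $P$, multiply the $A^TW^{-1}A$-norm of the error by at most
\[
2\left(\frac{s_+-s_-}{s_++s_-}\right)^{\ell}\;
\prod_{i=1}^r\frac{s_+(\eta_i,\eps_i)^2}{4\,s_-(\eta_i,\eps_i)^2}.
\]
\end{corollary}

\begin{proof}
The factor is at most $\max_i|\pi(\lambda_i)|$ for any polynomial $\pi$ of degree
at most $2r+\ell$ with $\pi(0)=1$ \cite{Saad03}. Take the product of
$\prod_{i=1}^r(1-\lambda/\lambda_i)(1-\lambda/\lambda_{n+1-i})$ and the Chebyshev
polynomial of degree $\ell$ for $[s_-^2,s_+^2]$, normalized at zero. It vanishes
at the $2r$ outer eigenvalues. The others lie in $[s_-^2,s_+^2]$ by
Theorem~\ref{thm:ind}, and at these points the $i$-th quadratic factor has modulus
at most $\lambda_i/(4\lambda_{n+1-i})$. The usual Chebyshev bound and
Theorem~\ref{thm:prod} with $j=p=r$ complete the proof.
\end{proof}

\section{Small illustrative examples}\label{example-s}

Consider first a square problem with $\kappa(W)=100$ and $\|E\|_2=0.1$. The
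available enclosures of the spectrum of $A_p$ are, after rounding,
\[
\begin{array}{c|c|c|c}
\eqref{old}&\eqref{factored}&\eqref{triangle}&\mbox{Theorem~\ref{thm:ind}}\\\hline
[-10.1,\;12.1]&[0.0081,\;121]&[0.224,\;4]&[0.373,\;2.627]
\end{array}
\]
Both ends of the last interval are reached by \eqref{flip}, for which
$\lambda_1/\lambda_2\approx7.04$.

To see the role of the interior eigenvalues of $W$, let $m=n=3$,
$W=\diag(10^4,10^2,1)$ and $\|E\|_2\le0.1$. Then $\chi_1=10^4$, $\chi_2=10^2$ and
$\chi_3=1$. The exact ranges \eqref{range} are, again after rounding,
\[
\lambda_1\in[0.81,\;101.99],\qquad
\lambda_2\in[0.373,\;2.627],\qquad
\lambda_3\in[0.0096,\;1.21],
\]
while \eqref{old} only states that $|\lambda_j-1|\le1100.1$.
Theorem~\ref{thm:prod} adds that the maximum of $\lambda_1\lambda_2$ is about
$123.4$, although the product of the two individual maxima is about $267.9$.

If instead $W=\diag(\kappa,1,\dots,1)$ and $m=n\ge3$, then $\chi_2=1$. For
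$\|E\|_2\le\eps<1$, all eigenvalues except the two extreme ones lie in
$[(1-\eps)^2,(1+\eps)^2]$, however large $\kappa$ may be.

We finally return to the example of \cite[Section~3]{GGST17}, in which
$\kappa(W)=\alpha$, $\|E\|_2=2$ and
$\lambda_1=1+2\alpha+2\sqrt{\alpha(\alpha+1)}$. The bound \eqref{old} gives
$\lambda_1\le6\alpha+3$. Both $\lambda_1$ and $s_+(\alpha,2)^2$ are equal to
$4\alpha+2+O(\alpha^{-1})$, so that this example is asymptotically a worst case.

\section{Application to weakly-constrained 4D-Var}\label{da-s}

In the state formulation of weakly-constrained 4D-Var \cite{Trem06,GGST17}, with
$N\ge1$ sub-windows and states in $\R^d$, each Gauss--Newton step requires the
solution of a system of order $n=d(N+1)$ with matrix
\[
L^TD^{-1}L+H^TR^{-1}H .
\]
Here $L$ is block lower bidiagonal, with identity blocks on the diagonal and
blocks $-M_1,\dots,-M_N$ below it, the $M_i$ being the linearized models. The
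matrix $D=\diag(B,Q_1,\dots,Q_N)$ contains the positive-definite background and
model error covariances, $H$ is the linearized observation operator and $R$ is the
observation error covariance. The preconditioner is $P=\tilL^TD^{-1}\tilL$, where
$\tilL$ is obtained from $L$ by replacing each $M_i$ by $\tilM_i$. We consider the
two choices studied in \cite{GGST17} and set
\[
\rho=\begin{cases}
\max_i\|M_i\|_2&\mbox{if all }\tilM_i=0,\\[1ex]
\sqrt{N(N+1)/2}\;\max_i\|I-M_i\|_2&\mbox{if all }\tilM_i=I .
\end{cases}
\]

\begin{corollary}\label{cor:da}
Let $q$ be the rank of $H$, and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of
$P^{-1}(L^TD^{-1}L+H^TR^{-1}H)$. Then
\[
\mu_{j+q}\le s_+(\chi_j(D),\rho)^2\qquad(1\le j\le n-q)
\]
and, if $\rho<1$,
\[
\mu_{n+1-j}\ge s_-(\chi_j(D),\rho)^2\qquad(1\le j\le n).
\]
If $\rho<1$ and $Q_1=\dots=Q_N=Q$, then at most $2d+q$ of the $\mu_j$ lie outside
the interval $[s_-(\kappa(Q),\rho)^2,\,s_+(\kappa(Q),\rho)^2]$, whatever $B$ and
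$R$ are.
\end{corollary}

\begin{proof}
The form of $E=(L-\tilL)\tilL^{-1}$ is given in \cite[Lemma~4.1]{GGST17}. If all
$\tilM_i=0$, its only nonzero blocks are the subdiagonal blocks $-M_i$, and
$\|E\|_2=\rho$. If all $\tilM_i=I$, then
\[
E=\diag(0,I-M_1,\dots,I-M_N)\,(\Delta\otimes I_d),
\]
where $\Delta$ is the matrix of order $N+1$ with ones strictly below the diagonal
and zeros elsewhere. Since
$\|\Delta\otimes I_d\|_2\le\|\Delta\|_F=\sqrt{N(N+1)/2}$, we again have
$\|E\|_2\le\rho$. Theorem~\ref{thm:ind} thus applies to the eigenvalues
$\lambda_j$ of $P^{-1}L^TD^{-1}L$, with $W=D$ and $\eps=\rho$. The observation term
is positive semidefinite of rank $q$, so that $\mu_j\ge\lambda_j$ and
$\mu_{j+q}\le\lambda_j$. For the last statement, deleting the $d$ eigenvalues of
$B$ from those of $D$ shows that $\chi_{d+1}(D)\le\kappa(Q)$, and we take
$j=d+1$.
\end{proof}

Compared with \cite[Corollary~4.2]{GGST17}, this statement accounts for the
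observation term, and the factor multiplying $\max_i\|I-M_i\|_2$ no longer grows
with the state dimension. It also shows that a poorly scaled background covariance
can create only a limited number of outliers. Because $E$ is block triangular in
this application, the extremal errors of Section~\ref{main-s} need not occur, and
we make no claim of sharpness for Corollary~\ref{cor:da}.

\section{Conclusions}\label{concl-s}

We have determined how far each eigenvalue of a preconditioned weighted
least-squares matrix, and each product of its extreme eigenvalues, can be moved by
an unstructured error in the model matrix. The upper bounds hold for all errors
and the lower bounds for errors of norm below one. All of them are attained for
every weighting matrix, and they give the exact accuracy needed to guarantee a
prescribed condition number. Two questions are left open: the description of the
whole set of attainable spectra, and the exact bounds for the block triangular
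errors that arise in data assimilation.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{Ando01} T.~Ando. Bloomfield--Watson--Knott type inequalities for
eigenvalues. {\em Taiwanese Journal of Mathematics}, 5(3):443--469, 2001.

\bibitem{AxelLind86} O.~Axelsson and G.~Lindskog. On the rate of convergence of
the preconditioned conjugate gradient method. {\em Numerische Mathematik},
48:499--523, 1986.

\bibitem{Bjor96} \AA.~Bj\"orck. {\em Numerical Methods for Least Squares
Problems}. SIAM, Philadelphia, 1996.

\bibitem{BlooWats75} P.~Bloomfield and G.~S. Watson. The inefficiency of least
squares. {\em Biometrika}, 62:121--128, 1975.

\bibitem{BraePeis86} D.~Braess and P.~Peisker. On the numerical solution of the
biharmonic equation and the role of squaring matrices for preconditioning.
{\em IMA Journal of Numerical Analysis}, 6:393--404, 1986.

\bibitem{EckaYoun39} C.~Eckart and G.~Young. A principal axis transformation for
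non-Hermitian matrices. {\em Bulletin of the American Mathematical Society},
45:118--121, 1939.

\bibitem{GGST17} S.~Gratton, S.~G\"urol, E.~Simon, and Ph.~L. Toint. A note on
preconditioning weighted linear least squares, with consequences for
weakly-constrained variational data assimilation. arXiv:1709.09031, 2017.

\bibitem{HornJohn91} R.~A. Horn and C.~R. Johnson. {\em Topics in Matrix
Analysis}. Cambridge University Press, 1991.

\bibitem{Knot75} M.~Knott. On the minimum efficiency of least squares.
{\em Biometrika}, 62:129--132, 1975.

\bibitem{LazzNakaZerb25} L.~Lazzarino, Y.~Nakatsukasa, and U.~Zerbinati.
Preconditioned normal equations for solving discretised partial differential
equations. arXiv:2502.17626, 2025.

\bibitem{LinSinn12} M.~Lin and G.~Sinnamon. The generalized Wielandt inequality in
inner product spaces. {\em Eurasian Mathematical Journal}, 3, 2012.

\bibitem{PoliTerl07} I.~P\'olik and T.~Terlaky. A survey of the S-lemma.
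{\em SIAM Review}, 49:371--418, 2007.

\bibitem{Saad03} Y.~Saad. {\em Iterative Methods for Sparse Linear Systems}.
SIAM, Philadelphia, second edition, 2003.

\bibitem{TabePear21} J.~M. Tabeart and J.~W. Pearson. Saddle point preconditioners
for weak-constraint 4D-Var. arXiv:2105.06975, 2021.

\bibitem{Trem06} Y.~Tr\'emolet. Accounting for an imperfect model in 4D-Var.
{\em Quarterly Journal of the Royal Meteorological Society}, 132:2483--2504, 2006.

\bibitem{Wath22} A.~Wathen. Some comments on preconditioning for normal equations
and least squares. {\em SIAM Review}, 64:640--649, 2022.

\end{thebibliography}
}

\end{document}
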